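# Robust synchronization of chaos: trading time for effort via supervisory control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long it takes to synchronize two copies of a chaotic flow when the control is small, both states are measured, and the master is subject to an unknown bounded disturbance $d$. For every three-dimensional singular-hyperbolic attractor containing an equilibrium, we prove that perturbations of size $\varepsilon$ steer any point of a compact subset of the basin to any point of the attractor, at a prescribed time $O(\log(1/\varepsilon))$. A supervisor converts this into input-to-output stable synchronization. For the classical Lorenz oscillator with two actuators, a master starting on the attractor and a slave in a compact subset of the basin, the effort is $\varepsilon+O(\|d\|)$. The time is $O(\log(1/\varepsilon))$, which is optimal, if $\|d\|$ is below a fixed power of $\varepsilon$. It is $O(\varepsilon^{-1}\log(1/\varepsilon))$ for disturbances up to any given bound. We then show that such a slowdown cannot be avoided in general. Contact Anosov flows with $C^1$ splitting synchronize in logarithmic time without disturbances, yet a disturbance equal to a fixed fraction of the control forces every causal controller to take a positive power of $1/\varepsilon$. For geodesic flows of constant negative curvature that power is one, and the supervisor is optimal up to a logarithm.

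## I. Introduction

Two tasks are involved in synchronizing a slave oscillator with a chaotic master [2]. Synchronization must first be *acquired*, from an error as large as the attractor, and then *maintained* against disturbances. A controller whose action is proportional to the error does both, but its peak effort is set by the first task. Efimov, Panteley and Loría [1] proposed to separate the two by supervisory control. For Lorenz oscillators they switch the control off while the error is large and let the free motion bring the states together. Their simulations show a large saving of effort, at the price of a worse transient.

This raises the question of how far the exchange can go. Can synchronization be acquired robustly with arbitrarily small additional effort $\varepsilon$, and how much time does that cost? Waiting does not answer it. To make the effort small one must make the capture threshold small, and then a slave on a periodic orbit never captures a master at the origin.

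Small controls have long been used on chaotic systems, *cf.* [3], and synchronization by waiting for a close encounter goes back to [4]. Targeting methods exploit sensitivity to reach a fixed state quickly [5], including a stationary state of a flow [6]. The logarithmic times reported for them rest on scaling arguments and computation; see also the recent numerical study [7]. On the rigorous side, small-control reachability is related to chain recurrence [8] and holds near transitive hyperbolic sets under a rank condition [9]. Lengths of pseudo-orbits of maps are studied in [10]. Exponential mixing of the Lorenz attractor [11] implies fast transfer between typical points. None of these results treats a moving target that an unknown disturbance can steer.

Our contribution has three parts.

1. We give a supervisor that turns a robust tracking controller into an input-to-output stable synchronizer with arbitrarily small additional effort (Theorem 1). It needs a chain-reachability condition, which is also necessary (Corollary 1).
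2. We prove logarithmic transfer for *all* pairs of points on three-dimensional singular-hyperbolic attractors with an equilibrium (Theorem 2). No mixing hypothesis is used. This gives the optimal order of the undisturbed synchronization time for the Lorenz problem of [1], for masters on the attractor and slaves in a compact subset of its basin (Corollary 2).
3. We prove a speed limit for contact Anosov flows with $C^1$ splitting (Theorem 3). If a small control of amplitude $\varepsilon$ guarantees a small error $\varrho$ from time $T$ on, against disturbances of amplitude $\delta\le\varepsilon$, then
$$\varrho+\varepsilon T\ \ge\ c\,\delta\,\varepsilon^{-\kappa}.$$
Here $\kappa\in(0,1]$ is the ratio of the least to the greatest expansion rate.

The third result shows that fast targeting does not imply fast robust synchronization. Chaos lets the slave choose its orbit cheaply. It also lets the master change the *phase* at which the two orbits merge, after the slave has committed to the merger. The slave can remove this lag only at rate $O(\varepsilon)$.

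The supervisor borrows two known ideas. It modifies the reference of a given controller, as a reference governor does [12]. It also follows the master's trail at a higher speed, a classical tactic in pursuit games.

Sections II and III fix the setting, Section IV proves the three theorems, and Section V applies them. Section VI states what remains open.

## II. Preliminaries

Consider the master and slave systems
$$\dot x=f(x)+d,\qquad \dot z=f(z)+Gu,\qquad e=x-z, \tag{1}$$
where $x,z\in\mathbb R^n$, $f$ is $C^2$ with flow $\varphi_t$, and $G$ is a constant matrix. We write $\|d\|_{[t_0,t]}$ for the essential supremum of $|d|$ on $[t_0,t]$, and $\|d\|$ for that on $[0,\infty)$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. The letters $c,C,\lambda$ denote positive constants that may change from line to line and do not depend on $\varepsilon$.

A *path* is a locally absolutely continuous curve $\xi$. Its *defect* is $w=\dot\xi-f(\xi)$. It is an *$\varepsilon$-path* if $|w|\le\varepsilon$ almost everywhere.

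**Lemma 1.** Let a path lie in a compact set, let $f$ be $L$-Lipschitz on the unit neighborhood of that set, and let $|a|\le1$. Adding the ramp $(1-|t-t_0|)_+\,a$ on one side of $t_0$ changes the defect by at most $(1+L)|a|$.

Consequently, a concatenation of orbit segments in that set, of total duration at least $2$ and with $m$ jumps of size at most $\varepsilon\le1/m$, can be replaced by an $m(1+L)\varepsilon$-path with the same ends and duration. Jumps at the ends are allowed.

*Proof.* The derivative changes by at most $|a|$ and $f$ by at most $L|a|$. Cancel each jump by a ramp on a side where a unit of time is available. ∎

Fix compact sets $\Lambda\subset B$, with $\Lambda$ invariant. The master starts in $\Lambda$, the slave starts in $B$, and $\|d\|\le D$ for a given $D>0$.

**Definition 1** (*cf.* [1]). The closed loop is *state-independent input-to-output stable* (SIIOS) if there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal K$ such that, for all such data,
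$$|e(t)|\le\bar\beta(|e(0)|,t)+\bar\gamma(\|d\|_{[0,t]}),\qquad t\ge0 .$$

**Definition 2.** A number $T\ge1$ is an *$\varepsilon$-transfer time* if every $p\in B$ is joined to every $q\in\Lambda$ by an $\varepsilon$-path of duration exactly $T$.

Since $\Lambda$ is invariant, every larger number is then an $\varepsilon$-transfer time too.

## III. Problem statement

We make two standing assumptions. The first is boundedness of disturbed motions.

**Assumption 1.** All $(2D+1)$-paths starting in $B$ remain in a compact set $X$.

We fix $L,F\ge1$ such that $f$ is $L$-Lipschitz and $|f|\le F$ on the unit neighborhood of $X$. The second assumption says that synchronization can be maintained. It asks nothing about nonzero initial errors.

**Assumption 2.** There are a causal controller, $\beta\in\mathcal{KL}$ and $\gamma,\gamma_u\in\mathcal K$ with the following property. Suppose the controller is fed with $z$ and a reference path $\xi$, where $\xi(0)=z(0)\in B$ and the defect satisfies $\|w\|\le2D+1$. Then the slave's solution exists for all time and, for $t\ge t_0\ge0$,
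$$|u(t)|\le\gamma_u(\|w\|_{[0,t]}),\qquad |\xi(t)-z(t)|\le\beta(\|w\|_{[0,t_0]},t-t_0)+\gamma(\|w\|_{[t_0,t]}). \tag{2}$$

The goal is to generate $\xi$ from $z(0)$ and the past of $x$. Its defect should barely exceed the disturbance, and it should coincide with $x$ as early as possible. The disturbance is neither measured nor predicted.

## IV. Supervisory synchronization

### A. Intercept-and-replay supervisor

Let $\varepsilon\in(0,1]$, let $T$ be an $\varepsilon$-transfer time, and put $r=\varepsilon/(1+L)$ and $\eta=\varepsilon/F$. The supervisor starts from $\xi(0)=z_0$. It begins in *Lock* if $|e(0)|\le r$ and in *Intercept* otherwise.

- **Intercept.** On $[0,T]$, follow an $\varepsilon$-path from $z_0$ to the predicted position $\varphi_T(x_0)$. If $|x(T)-\xi(T)|\le r$, go to *Lock*. Otherwise go to *Rejoin*.
- **Rejoin.** On $[T,2T]$, follow an $\varepsilon$-path from $\varphi_T(x_0)$ to $x_0$. Go to *Replay*.
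- **Replay.** Set $\xi(t)=x(\theta(t))$, where $\theta(t)=(1+\eta)(t-2T)$, until $\theta(t)=t$. Go to *Lock*.
- **Lock.** From the entry time $t_*$ on, set
$$\xi(t)=x(t)+(1-(t-t_*))_+\,\big(\xi(t_*)-x(t_*)\big).$$

The rule is causal, it switches at most three times, and $\xi$ is continuous.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $T$ be an $\varepsilon$-transfer time, and feed this reference to the controller of Assumption 2. For all $x_0\in\Lambda$, $z_0\in B$ and $\|d\|\le D$:

(i) the effort satisfies $|u(t)|\le\gamma_u\big(\varepsilon+(1+\varepsilon)\|d\|_{[0,t]}\big)$;

(ii) $\xi(t)=x(t)$ for $t\ge t_s$, where
$$t_s=T+1\quad\text{if }\|d\|\le re^{-LT},\qquad\qquad t_s=4FT/\varepsilon\quad\text{otherwise};$$

(iii) the closed loop is SIIOS, with a gain $\bar\gamma$ that does not depend on $\varepsilon$.

*Proof of (i).* In *Replay* the defect is $w=\eta f(\xi)+(1+\eta)\,d\circ\theta$. In *Lock*, by Lemma 1, it differs from $d$ by at most $(1+L)r=\varepsilon$. Hence in every mode
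$$w=w_0+w_d,\qquad |w_0|\le\varepsilon,\qquad w_d(t)\in\{0,\ (1+\eta)d(\theta(t)),\ d(t)\}, \tag{3}$$
and $w_0=0$ once $\xi$ coincides with $x$. In particular $\|w\|\le2D+1$, so (2) applies.

*Proof of (ii).* Gronwall's inequality gives $|x(T)-\varphi_T(x_0)|\le\|d\|e^{LT}$. So *Lock* starts no later than $T$ when $\|d\|\le re^{-LT}$. If *Replay* is used, it ends with $\xi=x$ at time $2T(1+1/\eta)\le4FT/\varepsilon$.

*Proof of (iii).* Write $e_0=e(0)$. If $|e_0|\le r$, then $|w_0|\le(1+L)|e_0|$ and $|x-\xi|\le|e_0|$. Otherwise $|w_0|\le\varepsilon<(1+L)|e_0|$ and $|x-\xi|\le|e_0|\operatorname{diam}X/r$. In both cases
$$\|w\|\le(1+L)|e_0|+2\|d\|,\qquad |x-\xi|\le C_\varepsilon|e_0| ,$$
where $C_\varepsilon$ depends on $\varepsilon$. Put $t_1=4FT/\varepsilon$. Using (2) with $t_0=0$ and with $t_0=t_1$ gives
$$|e(t)|\le\begin{cases}C_\varepsilon|e_0|+\gamma\big(2(1+L)|e_0|\big)+\gamma(4\|d\|), & t\le t_1,\\[2pt] \beta\big(2(1+L)|e_0|,\,t-t_1\big)+\beta(4\|d\|,0)+\gamma(\|d\|), & t\ge t_1.\end{cases}$$
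The terms in $|e_0|$ are dominated by a $\mathcal{KL}$ function, and we take $\bar\gamma(s)=\beta(4s,0)+\gamma(4s)$. By causality, $\|d\|$ may be replaced by $\|d\|_{[0,t]}$. ∎

The existence of transfer times is exactly what the problem requires.

**Corollary 1.** Under Assumptions 1 and 2 the following are equivalent.

(a) For every $\varepsilon>0$, every $p\in B$ is joined to every $q\in\Lambda$ by an $\varepsilon$-path.

(b) For every $\varepsilon>0$ there is an $\varepsilon$-transfer time.

(c) For every $\varepsilon>0$ there is a controller such that, when $d\equiv0$, $|u|\le\varepsilon$ and $e(t)\to0$ uniformly on $\Lambda\times B$.

*Proof.* Assume (a) and let $\varepsilon\le1$. Each pair $(p,q)$ is joined by an $\varepsilon/4$-path of duration at least $2$, obtained by passing through $\varphi_{-2}(q)$. By Lemma 1 and compactness, there is $T_0\ge2$ such that all pairs are joined by $\varepsilon/2$-paths of duration at most $T_0$.

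Put $T=4FT_0/\varepsilon$. Join $p$ to $\varphi_{-T}(q)$ and then follow the flow to $q$. The duration is some $T'\in[T,T+T_0]$. Running this path at speed $T'/T$ gives duration $T$ and defect at most $\varepsilon/2+(T_0/T)(F+\varepsilon/2)\le\varepsilon$. This proves (b), and Theorem 1 shows that (b) implies (c).

Assume (c). Start the slave at $p$ and the master at $\varphi_{-T}(q)$, with $T$ large. Then $z$ is a $|G|\varepsilon$-path that ends within $\varepsilon$ of $q$, and Lemma 1 gives (a). ∎

**Remark 1.** A master starting at $x_0\in B$ close to $\Lambda$ is also covered. By Lemma 1, it agrees after time $1$ with a master that starts on $\Lambda$ and has disturbance at most $\|d\|+(1+L)\operatorname{dist}(x_0,\Lambda)$. One feeds the latter to the supervisor.

### B. Logarithmic transfer on singular-hyperbolic attractors

A *singular-hyperbolic attractor* in $\mathbb R^3$ is a compact attracting set $\Lambda$ with three properties. It is the $\omega$-limit set of one of its points, and is not an equilibrium or a periodic orbit. Its equilibria are hyperbolic. It has a dominated splitting into a uniformly contracted line field and a plane field in which area is uniformly expanded.

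**Theorem 2.** Let $\Lambda$ be a singular-hyperbolic attractor of a $C^2$ vector field in $\mathbb R^3$ that contains an equilibrium. Let $B\supset\Lambda$ be a compact subset of its basin. Then there is $C$ such that $C\log(1/\varepsilon)$ is an $\varepsilon$-transfer time for all $\varepsilon\in(0,1/2]$. For small $\varepsilon$, no $\varepsilon$-transfer time is less than $c\log(1/\varepsilon)$.

We use the global Poincaré map constructed in [13] and [14, Proposition 2.8 and Sections 3, 4, 7]. It consists of:

- a finite union $\Sigma$ of cross-sections in a trapping neighborhood $U$ of $\Lambda$;
- a continuous projection $\pi$ of $\Sigma$ onto a finite union $I$ of bounded open intervals, whose fibres are arcs called *leaves*;
- a finite set $S\subset I$, and a return map $R(y)=\varphi_{\tau(y)}(y)\in\Sigma$ with $\tau\ge1$, defined when $\pi y\notin S$.

The map $R$ need not be a first return. We call the components of $I\setminus S$ *branches*. The following properties hold.

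**(P1)** If $\pi y=\pi y'$, there is $|\varsigma|\le1$ with $|\varphi_{t+\varsigma}(y')-\varphi_t(y)|\le Ce^{-\lambda t}$ for $t\ge1$. The projection of any $\varepsilon$-ball in $\Sigma$, $\varepsilon\le1$, contains an interval of length $c\varepsilon$.

**(P2)** Over each branch, $R$ and $\tau$ are continuous, and $R$ sends each leaf into a compact subarc of a leaf. The quotient map $g$, defined by $\pi R=g\pi$, is $C^1$ on each branch, and $|g'(\pi y)|\ge\max\{12,e^{\lambda\tau(y)}\}$.

**(P3)** Over a compact part of a branch, $\tau$ is bounded. Near each end of a branch, it is either bounded or comparable to the absolute logarithm of the distance to that end.

**(P4)** Each equilibrium $o\in\Lambda$ has a small neighborhood $V_o$, and its unstable manifold meets $\Sigma$. Apart from a uniformly bounded time, an orbit segment from $y$ to $R(y)$ consists of at most one stay in some $V_o$. The same holds for the orbit of a point of $U$ up to its first visit to $\Sigma$; the stay is infinite if there is no visit.

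The constant $12$ is obtained by taking the minimal return time large. The lower bound in (P3) is Gronwall's inequality, since the limiting leaf then lies in the stable manifold of an equilibrium.

The first lemma adds a bound on flow time to the growth argument of [14, Proposition 5.2].

**Lemma 2.** For every interval $J\subset I$ there are a compact interval $J'\subset J$, an integer $n\ge1$ and a branch $K$ such that $g^n$ is defined and continuous on $J'$ and $g^n(J')\supset K$. The first $n$ returns of any point over $J'$ take total time at most $C(1+|\log|J||)$.

*Proof.* Let $J_0$ be a longest component of $J\setminus S$. Suppose $J_k$ contains at most one point of $S$. Let $J_k'$ be the closed middle third of a longest component of $J_k\setminus S$, and put $J_{k+1}=g(J_k')$.

On $J_k'$ the distance to either end of the branch varies by a factor of at most $2$. By (P3), the supremum $\tau_k$ of $\tau$ over $J_k'$ is therefore at most $C$ times its infimum. By (P2),
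$$|J_{k+1}|/|J_k|\ \ge\ \max\{2,\ e^{\lambda\tau_k/C}/6\}\ \ge\ e^{c\tau_k}.$$
Lengths are bounded, so some $J_n$ contains two points of $S$ and hence a branch. Moreover $\sum_{k<n}\tau_k\le c^{-1}\log(|I|/|J_0|)$. Let $J'$ be the set of points whose $k$th iterate lies in $J_k'$ for all $k<n$. ∎

Covering statements like the next one are familiar for piecewise monotone maps, *cf.* [15]. We give a direct proof. Here $g(J)$ means $g(J\setminus S)$.

**Lemma 3.** For a branch $K$, put $H_n=\bigcup_{0\le j\le n}g^j(K)$ and $H=H(K)=\bigcup_nH_n$. Then $H=H_N$ for some $N$.

*Proof.* Each $H_n$ is a finite union of open intervals. We first show that $H\setminus S$ has finitely many components. Only finitely many of them have an endpoint in $S$. Let $\ell>0$ be the least of their lengths and $|K|$.

Suppose $s$ lies in a component of length at least $\ell$ and $g(s)\notin S$. The image of that component is a longer interval in $H$. Either this interval misses $S$, or the component of $g(s)$ has an endpoint in $S$. In both cases the component of $g(s)$ has length at least $\ell$. By induction from $K$, all components have length at least $\ell$. Let $E$ be the finite set of their endpoints.

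Let $\nu(s)$ be the least $n$ with $s\in H_n$, and suppose that $\nu$ is unbounded. Then there are arbitrarily long $g$-orbits $s_0,\dots,s_n$ in $H\setminus S$ with $\nu(s_j)=j$. Since $\nu$ is bounded on compact subsets of $H$, we have $\operatorname{dist}(s_j,E)\to0$ as $j\to\infty$, uniformly over these orbits.

Let $a_j\in E$ be nearest to $s_j$. The one-sided limits of $g$ at the ends of the components form a finite set. Hence there is $j_0$, independent of the orbit, such that for $j_0\le j<n$ the limit of $g$ at $a_j$ from the side of $s_j$ is $a_{j+1}$. It follows that
$$|s_{j+1}-a_{j+1}|\ge12\,|s_j-a_j| .$$

Put $m=j_0+2\,\#E$. There are $j_0\le j<j'\le m$ such that $a_j=a_{j'}$ and $s_j,s_{j'}$ lie on the same side of this point. Both are within $|I|\,12^{m-n}$ of it. For $n$ large, no endpoint of $H_{j_0},\dots,H_m$ lies in the closed interval between them. Then $s_{j'}\in H_j$, contradicting $\nu(s_{j'})=j'$. ∎

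*Proof of Theorem 2.* Write $p\leadsto q$ if $p$ is joined to $q$ by a bounded number of orbit segments, with jumps of size at most $C\varepsilon$ and total duration at most $C\log(1/\varepsilon)$. All bounds are uniform in $p,q,\varepsilon$, and we compose this relation only a bounded number of times.

*Step 1: long passages can be shortened.* An orbit that stays in $V_o$ during $[0,\Theta]$ is, at time $t$, within $C(e^{-\lambda t}+e^{-\lambda(\Theta-t)})$ of the hyperbolic equilibrium $o$. So all but $C\log(1/\varepsilon)$ units of the stay can be replaced by one jump. By (P4), the two ends of any part of a return segment are related by $\leadsto$.

Likewise, every $p\in B$ satisfies $p\leadsto y$ for some $y\in\Sigma$. Indeed $B$ enters $U$ in bounded time. If the orbit then converges to an equilibrium, we jump there and leave along the unstable manifold.

*Step 2: for each $y\in\Sigma$ there is a branch $K$ such that every leaf over $H(K)$ contains a point $y'$ with $y\leadsto y'$.* By (P1), a jump of size $\varepsilon$ reaches any leaf over an interval $J$ of length $c\varepsilon$. By Lemma 2, a further time $C\log(1/\varepsilon)$ suffices to reach any prescribed leaf over some branch $K$. By Lemma 3, at most $N$ more returns reach any prescribed leaf over $H(K)$, and we shorten these by Step 1. There are finitely many branches, so $N$ is uniform.

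*Step 3: for each branch $K$ and each $q\in\Lambda$, there is a leaf over $H(K)$ all of whose points $y'$ satisfy $y'\leadsto q$.* Apply Lemma 2 repeatedly, starting from $K$, until some branch $K_*\subset H(K)$ recurs. A compact interval in $K_*$ is then mapped continuously over $K_*$ by some $g^n$, so $g^n$ has a fixed point in $K_*$. By (P2), $R^n$ has a fixed point $y_*$ on the corresponding leaf, as in [14, Proposition 5.3]. Its orbit is periodic and lies in $U$, hence in $\Lambda$.

Take an orbit in $\Lambda$ whose $\omega$-limit set is $\Lambda$. It accumulates on $y_*$, so it crosses $\pi^{-1}(K_*)$ at arbitrarily late times. It cannot cross one leaf at two times differing by $\Theta\ge2$. Otherwise (P1) would make $\varphi_{\Theta+\varsigma}$ the identity on $\Lambda$, and $\Lambda$ would be a single closed orbit. The orbit therefore eventually avoids the leaves over $S$. So it contains a point $y_0$ whose returns $y_j=\varphi_{t_j}(y_0)$ are all defined and lie over $H(K)$.

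Choose $T_1=C\log(1/\varepsilon)$ so that the bound in (P1) is at most $\varepsilon$ at time $T_1$. Choose $t\ge T_1$ with $|\varphi_t(y_0)-q|\le\varepsilon$, and let $j$ be the last index with $t_j\le t-T_1$. Every $y'$ on the leaf of $y_j$ satisfies $y'\leadsto\varphi_{T_1}(y_j)$. The remaining time interval $[t_j+T_1,t]$ lies in $[t_j,t_{j+1}+T_1]$. It consists of part of one return segment and at most $T_1$ further units, so Step 1 gives $\varphi_{T_1}(y_j)\leadsto q$.

*Step 4: exact timing.* Steps 1–3 give $p\leadsto q$ for all $p\in B$ and $q\in\Lambda$. In particular $p\leadsto o\leadsto q$, where $o\in\Lambda$ is an equilibrium. By resting at $o$ we make the total duration exactly $C\log(1/\varepsilon)$. Lemma 1 turns the concatenation into a $C\varepsilon$-path, and rescaling $\varepsilon$ proves the upper bound.

For the lower bound, an $\varepsilon$-path from $y_*$ stays within $\varepsilon e^{Ct}$ of the periodic orbit as long as this quantity is at most $1$. It therefore cannot come near $o$ before time $c\log(1/\varepsilon)$. ∎

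### C. A speed limit under disturbances

The two times in Theorem 1(ii) differ by a factor of order $1/\varepsilon$. We now show that a gap of this kind can be forced on every controller.

Let $f$ generate a smooth Anosov flow on a closed connected Riemannian manifold $M$, with splitting $E^s\oplus\mathbb Rf\oplus E^u$. The flow is *contact* if it preserves a smooth contact form $\alpha$ with $\alpha(f)=1$. Then $\ker\alpha=E^s\oplus E^u$, and $d\alpha$ pairs $E^s$ with $E^u$ nondegenerately. Fix $C_u\ge1$ and $0<\lambda_-\le\lambda_+$ such that
$$C_u^{-1}e^{\lambda_-t}|w|\le|D\varphi_tw|\le C_ue^{\lambda_+t}|w|\qquad(w\in E^u,\ t\ge0),$$
and put $\kappa=\lambda_-/\lambda_+$.

An *$(\varepsilon,\delta)$-controller* is any rule that assigns to each $\delta$-path $x$ an $\varepsilon$-path $z$ from the given initial state, with $z|_{[0,t]}$ determined by $x|_{[0,t]}$. This allows full actuation, unlimited memory and knowledge of the current disturbance.

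**Theorem 3.** Let the flow be contact Anosov, with $E^s$ and $E^u$ of class $C^1$. There are $c>0$ and initial states $x_0,z_0$ with the following property. Let $0<\delta\le\varepsilon\le c$ and $0\le\varrho\le c$. If an $(\varepsilon,\delta)$-controller ensures $\operatorname{dist}(x(t),z(t))\le\varrho$ for all $t\ge T$ and all $\delta$-paths $x$ from $x_0$, then
$$\varrho+\varepsilon T\ge c\,\delta\,\varepsilon^{-\kappa}. \tag{4}$$

*Proof.* A change of metric affects only the constants. We therefore use an adapted metric, in which $E^u$ expands and $E^s$ contracts infinitesimally. Let $W^s$ and $W^u$ denote local strong stable and strong unstable manifolds.

*Step 1: relative coordinates.* For $x$ and $z$ close, there are a unique small number $P$ and a unique point $y$ with
$$y\in W^u(z)\cap W^s(\varphi_Px).$$
We call $P$ the *phase*, and put $s=\operatorname{dist}(\varphi_Px,y)$ and $v=\operatorname{dist}(y,z)$. Since the foliations are $C^1$, the function $P$ is $C^1$ and $s,v$ are Lipschitz. The sum $s+v+|P|$ is comparable to $\operatorname{dist}(x,z)$.

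When both points follow the flow, $P$ is constant, $s$ does not increase, and $\dot v\ge\lambda_0v$ for some $\lambda_0>0$. Moving $z$ along $W^u(z)$ does not change $P$, so
$$D_zP=0\quad\text{on }E^u. \tag{5}$$

*Step 2: the master can move the phase.* This is the infinitesimal form of the known relation between temporal distance and $d\alpha$, *cf.* [16]. Let $z\in W^s(x)$, so that $v=P=0$. At such a pair, $D_zP$ vanishes on $E^s\oplus E^u$ and equals $1$ on $f$. Thus $D_zP=\alpha$.

Take a constant combination $Y$ of a local $C^1$ frame of $E^s$ whose flow $\psi_t$ satisfies $\psi_1(x)=z$. Both $|Y(x)|$ and the $C^1$ norm of $Y$ are comparable to $s$. We have $P(x',\psi_1x')=0$ for all $x'$ near $x$. Also, the Lie derivative of $\alpha$ along $Y$ is $d\alpha(Y,\cdot)$, because $\alpha(Y)=0$. Hence, for $w\in E^u(x)$,
$$D_xP(w)=-\alpha(D\psi_1w)=-\int_0^1d\alpha(Y,D\psi_tw)\,dt=-d\alpha(Y(x),w)+O(s^2|w|).$$
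By nondegeneracy, $D_xP|_{E^u}\ne0$ when $s>0$ is small.

Choose $x_0$ and $z_0$ on two distinct periodic orbits. By continuity and compactness, there are small numbers $r_0\ge r_1>0$ and $c_0>0$ such that the box
$$Q=\{s\le r_0,\ v\le r_1,\ |P|\le r_1\}$$
is at positive distance from the product of these orbits, and
$$\big\|D_xP|_{E^u}\big\|\ge c_0\quad\text{on }Q\cap\{s\ge r_0/2\}. \tag{6}$$

*Step 3: looking ahead.* Let $\mu\in(0,1]$ be a small constant, fixed below, and let $\varepsilon\le\mu$. Define $h$ by $\varepsilon e^{\lambda_+h}=\mu$, and put
$$\bar x(t)=\varphi_h(x(t)),\qquad\bar z(t)=\varphi_h(z(t)).$$
Defects are transformed by $D\varphi_h$. So the defect of $\bar z$ has norm at most $C\mu$ in $E^u$ and at most $C\varepsilon$ in $E^s\oplus\mathbb Rf$. The master can give $\bar x$ any defect in $E^u$ of norm
$$b=C_u^{-1}\delta e^{\lambda_-h}=C_u^{-1}\mu^\kappa\,\delta\varepsilon^{-\kappa}\le\mu .$$
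By (5), the slave changes $P(\bar x,\bar z)$ at rate at most $C\varepsilon$. The constants $C$ do not depend on $\mu$.

*Step 4: the disturbance.* Fix a sampling period $\Delta$. Call the interval $[k\Delta,(k+1)\Delta]$ *active* if $(\bar x,\bar z)\in Q\cap\{s\ge r_0/2\}$ at its start. In that case let $\sigma$ be the sign of $P$ at the start, with $\sigma=1$ if $P=0$.

By (6), there is a local unit vector field $Z$ in $E^u$ with $\sigma D_xP(Z)\ge c_0$ at that time. We take it constant in one of finitely many fixed $C^1$ orthonormal frames. Let $\bar x$ follow $f+bZ$ on an active interval and $f$ on every other interval. Against a given controller, this defines a $\delta$-path $x$ by induction on $k$.

The speeds of $\bar x$ and $\bar z$ are bounded independently of $\varepsilon$ and $\mu$. So we can fix $\Delta\le r_1/c_0$ small enough that:

- $\sigma D_xP(Z)\ge c_0/2$ throughout each active interval;
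- within $Q$, over a time $2\Delta$, neither $s$ nor $P$ changes by more than $r_1/2$;
- the pair $(\bar x,\bar z)$ cannot reach $Q$ before time $2\Delta$.

Let $\chi_k$ be $1$ if the $k$th interval is active and $0$ otherwise. If the pair stays in $Q$ during that interval, then on it
$$|P(t)|\ge|P(k\Delta)|+\big(\tfrac12\chi_kc_0b-C\varepsilon\big)(t-k\Delta). \tag{7}$$

*Step 5: the last entry into $Q$.* For $t\ge T$ the original pair $(x,z)$ satisfies $s,v,|P|\le C\varrho$. It also satisfies $v\le C\varepsilon$, since otherwise $\dot v\ge\lambda_0v-C\varepsilon$ would make $v$ grow exponentially. Applying $\varphi_h$ preserves $P$, does not increase $s$, and gives $v\le C\mu$. For small $\mu$ and $\varrho$, therefore,
$$(\bar x,\bar z)\in Q\quad\text{and}\quad|P(\bar x,\bar z)|\le C\varrho\qquad\text{for all }t\ge T.$$

Let $t_0\in[2\Delta,T]$ be the least time from which $(\bar x,\bar z)$ stays in $Q$. At $t_0$ one of the three inequalities defining $Q$ is an equality. Let $t_1\le t_0+2\Delta\le2T$ be the end of the first complete sampling interval after $t_0$.

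- If $v=r_1$, then $\dot v\ge\lambda_0v-C\mu>0$ near $t_0$ for small $\mu$. The pair would leave $Q$, so this case is impossible.
- If $s=r_0$, the interval ending at $t_1$ is active. By (7), $|P(t_1)|\ge c_0b\Delta/2-C\varepsilon\Delta$.
- If $|P|=r_1$, then $|P(t_1)|\ge r_1/2\ge c_0b\Delta/2$.

Summing (7) from $t_1$ to $2T$ gives
$$C\varrho\ge|P(2T)|\ge c_0b\Delta/2-C\varepsilon T,$$
which is (4). ∎

## V. Applications

### A. Synchronization of Lorenz oscillators

Consider the pair studied in [1], namely (1) with
$$f(x)=\big(10(x_2-x_1),\ \ x_1(28-x_3)-x_2,\ \ x_1x_2-\tfrac83x_3\big),\qquad Gu=(0,u_1,u_2).$$
By Tucker's computer-assisted theorem [17] together with [18], the Lorenz attractor $\Lambda$ is a singular-hyperbolic attractor containing the origin; *cf.* [19, Remark 2.3]. In this subsection a prime denotes the last two components of a vector.

**Corollary 2.** Let $B\supset\Lambda$ be a compact subset of the basin, and let $D>0$. There are constants $C,A$ such that for each $\varepsilon\in(0,1/2]$ one controller has the following properties for all $x_0\in\Lambda$, $z_0\in B$ and $\|d\|\le D$. The closed loop is SIIOS, and
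$$\|u\|\le\varepsilon+\|d'\|+C\|d_1\|,\qquad\int_0^\infty|u|^2dt\le C\varepsilon^2t_s+C\int_0^\infty|d|^2dt, \tag{8}$$
$$|e(t)|\le C\varepsilon\exp(t_s-t)+C\|d\|\qquad(t\ge t_s), \tag{9}$$
where
$$t_s=C\log(1/\varepsilon)\quad\text{if }\|d\|\le\varepsilon^A,\qquad\qquad t_s=C\varepsilon^{-1}\log(1/\varepsilon)\quad\text{otherwise}.$$

Conversely, there are initial states in $\Lambda$ from which, for $d\equiv0$ and small $\varepsilon$, every control with $\|u\|\le\varepsilon$ leaves $|e(t)|\ge c$ until time $c\log(1/\varepsilon)$.

*Proof.* Along a path with defect $w$, the function $V=x_1^2+x_2^2+(x_3-38)^2$ satisfies $\dot V\le-V+C(1+|w|^2)$. This gives Assumption 1.

Put $\tilde e=\xi-z$ and, for $k\ge2$, use the cancellation law $u=f(\xi)'-f(z)'+k\tilde e'$. Then
$$\tfrac{d}{dt}\tilde e'=-k\tilde e'+w',\qquad\tfrac{d}{dt}\tilde e_1=10(\tilde e_2-\tilde e_1)+w_1,\qquad\tilde e(0)=0 .$$
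Hence, uniformly in $k$,
$$|\tilde e(t)|\le C\int_0^t\exp(s-t)\,|w(s)|\,ds. \tag{10}$$
In both the $L^\infty$ and the $L^2$ norm, $k\|\tilde e'\|\le\|w'\|$ and $\|\tilde e_1\|\le\|w'\|/k+\|w_1\|/10$. The slave stays in a fixed bounded set, so $|u|\le C|\tilde e|+k|\tilde e'|$. Thus, in both norms,
$$\|u\|\le(1+C/k)\|w'\|+C\|w_1\|. \tag{11}$$
In particular Assumption 2 holds.

Apply Theorem 1 with $\varepsilon/C_1$ in place of $\varepsilon$, with $k=C_1/\varepsilon$, and with the transfer time of Theorem 2. Here $C_1$ is a large constant depending on $B$ and $D$. The threshold $re^{-LT}$ is then at least $\varepsilon^A$ for a suitable $A$.

The amplitude bound in (8) follows from (3) and (11). For the energy bound, note that $w_0$ vanishes after $t_s$, and that a change of variable in *Replay* gives $\int|w_d|^2\le2\int|d|^2$. Estimate (9) follows from (10).

For the converse, place the master at the origin and the slave on a periodic orbit, and use the last paragraph of the proof of Theorem 2. ∎

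Thus, without disturbances, both the peak effort and the energy can be made exponentially small in the time allowed.

**Remark 2.** The coefficient $1$ of $\|d'\|$ in (8) cannot be lowered if an initially zero error is to remain proportional to the disturbance. Start both systems at the origin, with $d=(0,\delta,0)$. Let $\ell=(\ell_1,1,0)$ be a left eigenvector of $Df(0)$ for its eigenvalue $\lambda_u>0$. If $\|u\|\le(1-c)\delta$, then on any fixed time interval $\frac{d}{dt}(\ell e)\ge\lambda_u\ell e+c\delta-O(\delta^2)$. Hence $\|e\|/\delta\to\infty$ as $\delta\to0$.

### B. Synchronization of contact Anosov flows

In the setting of Theorem 3, let $\mathcal T(\varepsilon,\delta)$ be the infimum of the times $T$ for which some $(\varepsilon,\delta)$-controller ensures $\operatorname{dist}(x(t),z(t))\le\varepsilon$ for all $t\ge T$, all initial states and all $\delta$-paths $x$.

**Corollary 3.** For a contact Anosov flow with $C^1$ splitting, there are constants $c,C,A$ such that, for small $\varepsilon$ and $0\le\delta\le\varepsilon/4$,
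$$c\max\{\log(1/\varepsilon),\ \delta\varepsilon^{-1-\kappa}\}\ \le\ \mathcal T(\varepsilon,\delta)\ \le\ C\varepsilon^{-1}\log(1/\varepsilon).$$
If $\delta\le\varepsilon^A$, then $\mathcal T(\varepsilon,\delta)\le C\log(1/\varepsilon)$.

*Proof.* The logarithmic lower bound follows from Gronwall's inequality, applied to two distinct periodic orbits. The other lower bound is (4) with $\varrho=\varepsilon$ and $T\ge1$.

For the upper bounds, Lemma 1 holds on $M$ with another constant if ramps are defined by the exponential map and parallel transport. The rest of the supervisor is intrinsic, so (3) and Theorem 1(ii) remain valid.

By [16], a contact Anosov flow mixes exponentially: correlations of $C^1$ functions with respect to the contact volume are at most $Ce^{-\lambda t}$ times the product of their $C^1$ norms. Apply this to bump functions on two $\varepsilon$-balls. For every $t\ge C\log(1/\varepsilon)$, some orbit passes from the first ball to the second in time exactly $t$. By Lemma 1 and a rescaling, $C\log(1/\varepsilon)$ is an $\varepsilon$-transfer time.

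Now run the supervisor with parameter $\varepsilon/2$ and set $z=\xi$. By (3), its defect is at most $\varepsilon$. ∎

**Example 1.** The splitting is $C^1$ for every smooth contact Anosov flow in dimension three [20]. This includes the geodesic flow of every closed negatively curved surface. For all of these flows, a disturbance equal to a fixed fraction of the control raises the optimal time from logarithmic to polynomial in $1/\varepsilon$.

In constant negative curvature, in any dimension, the splitting is smooth and $\kappa=1$. For each fixed $a\in(0,1/4]$ we then have
$$\mathcal T(\varepsilon,0)\asymp\log\frac1\varepsilon,\qquad\frac{c\,a}{\varepsilon}\le\mathcal T(\varepsilon,a\varepsilon)\le\frac C\varepsilon\log\frac1\varepsilon .$$
Logarithmic time requires $\delta=O(\varepsilon^2\log(1/\varepsilon))$. So a control comparable to the disturbance suffices to synchronize, but to synchronize quickly it must be at least about the square root of the disturbance.

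## VI. Conclusion

Under Assumptions 1 and 2, chain reachability is exactly the condition under which synchronization can be acquired with arbitrarily small effort. The supervisor given here then does so robustly. For the Lorenz attractor the optimal time is logarithmic in $1/\varepsilon$ when the disturbance is below a fixed power of $\varepsilon$. For contact Anosov flows with $C^1$ splitting, disturbances proportional to the control make the problem exponentially slower, whatever the controller.

We have not proved this slowdown for the Lorenz flow itself. Its optimal time under proportional disturbances lies between the two orders in Corollary 2. The proof of Theorem 3 does not apply to it, because (6) is not available and a passage near the origin amplifies the slave's authority over the phase. The exponent $A$ is also not explicit, and its best value is unknown.
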